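# Knowledge Removal from Well-Specified Multimodal Posteriors by Rewinding

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for efficiently removing data from Markov chain Monte Carlo (MCMC) samples rely on convexity or on global mixing, while mixture models and Bayesian neural networks have multimodal posteriors. We give an unlearning algorithm that needs only mixing within modes. We assume that the $N$ records are drawn from the Bayesian model and that the $m$ deleted records are chosen independently of the data. We also assume that posteriors on nearly all records have effectively at most $k$ modes, and that one record rarely raises the posterior density at the true parameter by more than a factor $\Lambda$. The learner stores independent samples of a checkpoint posterior that holds out $\mathcal O(m\log(ek)/\varepsilon)$ records. The algorithm removes the request from the checkpoint and then relearns the held-out records. It reaches expected total variation error $\varepsilon$ with $\mathrm{poly}(m,k,\Lambda,1/\varepsilon)$ stored samples and local MCMC runs. This count does not depend on $N$, the dimension, the barriers between modes, or their weights. For $k$ not too small, the size of the holdout is optimal up to a constant among algorithms that store one checkpoint and make subexponentially many likelihood queries. Without a holdout, algorithms that move stored samples by MCMC can need $2^{\Omega(m)}$ samples, even with two modes.

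## 1 Introduction

Data protection laws allow people to withdraw their records from a trained model. Machine unlearning aims to honor such requests without training again (Cao & Yang, 2015). Fu, He and Tao (2022) posed this problem for sampling-based Bayesian inference: given samples of the posterior $p_S$ and a request $S'\subset S$, produce samples of $p_{S-S'}$. Their algorithm shifts every sample by one vector. They analyze it under a local strong convexity condition and test it on Gaussian mixtures and Bayesian neural networks.

Such models present an obstacle that convex models do not. The deleted records may have ruled out an entire mode. That mode must return after the deletion, but no stored sample lies in it, and a local Markov chain cannot cross the barrier around it.

In this paper, we show that for well-specified models and data-independent requests, a short *rewind* removes this obstacle. The learner stores samples of a checkpoint that holds out a few records. The checkpoint still contains the deleted data, so it still misses the modes that they ruled out. However, the held-out records form many blocks, each distributed like the request. A mode that survives all these blocks is unlikely to be ruled out by one more. Hence the missing modes hardly matter once the held-out records have been relearned.

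Recovering the correct weights of the surviving modes takes more work. Modes can split, merge and disappear as records are removed and added. The natural tempering chain need not mix, and it can even be reducible. We therefore use short excursions of that chain and analyze them through hitting times.

Our contributions are as follows.

1. We design an unlearning algorithm that uses a reversible MCMC kernel as a black box. It is not given the modes or any normalizing constant.
2. We prove that its cost is polynomial in the request size and the effective number of modes (Theorem 1). This holds for model-generated data and data-independent requests, under a mild bound on the effect of one record.
3. We prove that its rewinding depth is optimal up to a constant for query algorithms with one checkpoint, when $k$ is not too small (Theorem 2).
4. We prove that without rewinding, local algorithms can need exponentially many samples with two modes and a positive likelihood (Theorem 3).

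The results are theoretical, and the polynomial is too large for direct practical use.

## 2 Related Works

**Markov chain Monte Carlo.** Simulated tempering is due to Marinari & Parisi (1992). Geyer & Thompson (1995) split it into tours, and Chopin (2002) tempers by adding data. Finite-time guarantees for multimodal targets include Woodard et al. (2009), Ge et al. (2018), Mathews & Schmidler (2022), and Lee & Santana-Gijzen (2024). They require modes to keep a non-negligible weight along the path of distributions, which can fail when data are deleted. Koehler et al. (2024) remove weight conditions when samples of the target itself are available. Lee & Santana-Gijzen (2025) use warm starts for the modes of the target. An unlearner has neither.

**Machine unlearning.** Influence functions give removal guarantees under convexity (Guo et al., 2020; Fu et al., 2022). Nguyen et al. (2020) study variational unlearning, and Nguyen et al. (2022) reweight stored MCMC samples. Montcho et al. (2026) and Bermudez et al. (2026) characterize the retained posterior through optimization over measures. For nonconvex losses, Chien et al. (2024) rely on a global log-Sobolev constant, and Koloskova et al. (2025) on clipping and added noise. Checkpoints are used by Bourtoule et al. (2021) and Mu & Klabjan (2025). The latter rewind gradient descent and add noise that can grow exponentially with the training time, whereas we rewind the dataset and target the posterior itself. Radić et al. (2026) show that forget-only unlearning can require more memorization than learning. We know of no earlier polynomial guarantee for posterior unlearning under within-mode mixing.

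Our proofs borrow four standard ideas: exchanging the true parameter with a posterior sample (see Zdeborová & Krzakala, 2016), the PAC-Bayes change of measure (McAllester, 1999; Catoni, 2007), comparison by flows (Sinclair, 1992), and level-by-level calibration through overlaps (Bennett, 1976; Ge et al., 2018). The splitting into blocks is reminiscent of Bollobás & Thomason (1987).

## 3 Preliminaries

The parameter space $\Theta$ and the sample space are standard Borel spaces. The model is *well specified*: $\theta^*$ is drawn from the prior, and the records $z_1,\dots,z_N$ are i.i.d. with density $p(\cdot\mid\theta^*)$. We identify datasets with index sets, so $S=\{1,\dots,N\}$. For $I\subset S$, let $p_I$ be the posterior given $z_I$, and let $p(z\mid z_I)=\int p(z\mid\theta)\,p_I(d\theta)$.

If $I\subset I'$ and $f\ge0$ is a function on $\Theta$ determined by $z_I$, the tower property gives

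$$
\mathbb E\Big[\int f\,dp_{I'}\,\Big|\,z_I\Big]=\mathbb E[f(\theta^*)\mid z_I]=\int f\,dp_I. \tag{1}
$$

For each $I$ we can call a Markov kernel $P_I$ that is reversible with respect to $p_I$. It depends measurably on the multiset of records in $I$. One call represents one local run, such as many Metropolis–Hastings steps. We count calls; the cost of one call may depend on $N$ and on the dimension.

For measures, $\mu\wedge\nu$ is the minimum, $(\mu-\nu)_+$ is the positive part of the difference, and $|\mu|$ is the total mass. We write $\mu(f)=\int f\,d\mu$.

## 4 MCMC Unlearning by Rewinding

This section defines the task, presents the algorithm, and states the upper and lower bounds.

### 4.1 Knowledge Removal from a Checkpoint

Before any request arrives, the learner fixes a holdout $H\subset S$ of size $\ell$, the *rewinding depth*. It stores independent samples of the checkpoint $p_{S-H}$. As in Fu et al. (2022), sampling at training time is assumed exact. Their setting is $\ell=0$.

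A request is a set $S'\subset S$ with $|S'|\le m$. Both $H$ and $S'$ are independent of $\theta^*$, the records and the stored samples, so we treat them as fixed.

**Definition 1 (removal error).** An unlearning algorithm $\mathcal A$ returns a point of $\Theta$ or a failure symbol. Its removal error is

$$
\mathrm{err}(\mathcal A)=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\text{output}\mid z_S),\ p_{S-S'}\big).
$$

Fu et al. (2022) define $\varepsilon$-knowledge removal through the KL-divergence from the output law to the retrained posterior. Theorem 1 also bounds this divergence with high probability.

### 4.2 Methodology

The algorithm takes an accuracy $\varepsilon\in(0,1]$ and the parameters $k,\Lambda\ge1$ of Section 4.3. Set

$$
\xi=\frac{\varepsilon}{100},\qquad r=\Big\lceil\frac{\log(ek)}{\xi}\Big\rceil,\qquad \ell=(r+1)m, \tag{2}
$$

$$
\mathcal E=\frac{2mk^4\Lambda}{\xi^3},\qquad T=\Big(\frac{24\mathcal E}{\xi}\Big)^2,\qquad D=64\mathcal E,\qquad M=\Big\lceil 3TD\log\frac{4\ell}{\xi}\Big\rceil .
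$$

**The path.** Let $A=S'-H$, $B=H-S'$ and $R=S-H-S'$. The checkpoint is $p_{R\cup A}$ and the target is $p_{R\cup B}$. Remove the records of $A$ one at a time, and then add those of $B$ one at a time. This gives datasets

$$
I_0=R\cup A,\quad\dots,\quad I_{|A|}=R,\quad\dots,\quad I_L=R\cup B,\qquad L\le\ell+m<2\ell .
$$

Write $\pi_t=p_{I_t}$, $P_t=P_{I_t}$ and $w_t(\theta)=\prod_{i\in I_t-R}p(z_i\mid\theta)$.

**The chain.** Given positive weights $c_0,\dots,c_n$, let $\mathcal K_n$ be the following kernel on $\{0,\dots,n\}\times\Theta$. From $(t,\theta)$, with probability $1/3$ it updates $\theta$ by $P_t$. With probability $1/3$ each, it proposes the level $t'=t-1$ or $t'=t+1$. A proposal outside $\{0,\dots,n\}$ is rejected. Any other proposal is accepted with probability

$$
\min\Big\{1,\ \frac{c_{t'}w_{t'}(\theta)}{c_tw_t(\theta)}\Big\},
$$

which involves the likelihood of one record.

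**Definition 2 (trial).** Let $s=T/(T+1)$. For $n\ge1$, an *$n$-trial* takes an unused stored sample $\theta$ and runs $\mathcal K_n$ from $(0,\theta)$ for $\zeta$ steps. Here $\zeta$ is independent, with $\mathbb P(\zeta=j)=(1-s)s^{j-1}$ for $j\ge1$. The trial succeeds if the chain avoids level $0$ at times $1,\dots,\zeta$ and ends at level $n$. It then returns the final parameter. A *$0$-trial* succeeds with probability $1/T$ and returns the stored sample.

**Algorithm 1 (unlearning by rewinding).** Set $c_0=1$.

1. For $n=0,\dots,L-1$, run $M$ independent $n$-trials. Summing over the points $\theta$ returned by the successful ones, form
$$
\hat F_n(c)=\frac TM\sum_\theta\min\Big\{D,\ \frac{c\,w_{n+1}(\theta)}{c_nw_n(\theta)}\Big\}.
$$
Let $c_{n+1}$ be the smallest solution of $\hat F_n(c)=2$. Fail if there is none.
2. Run up to $M$ independent $L$-trials, and output the point returned by the first successful one. Fail if there is none.

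### 4.3 Knowledge Removal Analysis

Both assumptions concern only datasets with at least $N-\ell-m$ records.

**Assumption 1 (at most $k$ effective modes).** For every $I\subset S$ with $|I|\ge N-\ell-m$,

$$
\mathbb E\int\big|(P_I(\theta,\cdot)-k\,p_I)_+\big|\;p_I(d\theta)\le\eta .
$$

In words, a run started at a typical posterior sample spreads over at least a $1/k$ fraction of the posterior. The chain need never move between modes. Modes of different datasets need not correspond, and there may be any number of further modes of small total weight.

**Assumption 2 (effect of one record).** For every $I\subset S$ with $|I|\ge N-\ell-m$ and every $i\notin I$,

$$
\mathbb P\big(p(z_i\mid\theta^*)>\Lambda\,p(z_i\mid z_I)\big)\le\eta .
$$

The next proposition relates these assumptions to familiar conditions.

**Proposition 1.** Let $\eta\in(0,1]$. Assumption 1 holds with $k=2k_0/\eta$ if one of the following holds for each relevant $I$.

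(i) There are disjoint sets $\Omega_1,\dots,\Omega_{k_0}$, which may depend on $z_I$, such that
$$
\mathbb E\Big[1-\sum_jp_I(\Omega_j)+\sum_j\int_{\Omega_j}\mathrm{TV}\big(P_I(\theta,\cdot),p_I(\cdot\mid\Omega_j)\big)\,p_I(d\theta)\Big]\le\frac\eta2 .
$$

(ii) $P_I=\Phi_I^t$, where $\Phi_I$ is reversible and has a transition density $g$ with respect to $p_I$. Moreover, $\iint g^2\,dp_I\,dp_I\le e^b$, at most $k_0$ eigenvalues of $\Phi_I$ have modulus above $1-\gamma$, and $t\ge1+b/(2\gamma)$.

Assumption 2 holds with $\Lambda=C/\eta$ for every $C$-class classifier whose input distribution does not depend on $\theta$. It also holds whenever $p(z\mid\theta)\le\Lambda\,p(z\mid\theta')$ for all $z,\theta,\theta'$.

Condition (ii) is a discrete-time version of the higher-order spectral gap condition of Koehler et al. (2024). The proof is in Appendix A.2. We now state the main result.

**Theorem 1.** Consider the setting of Sections 3 and 4.1, with $\ell$ as in Eq. (2) and $N\ge\ell+m$. Suppose Assumptions 1 and 2 hold with $\eta\le\varepsilon/(100\ell)$. Then Algorithm 1 has the following properties.

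(a) It uses at most $2\ell M=\tilde{\mathcal O}(m^4k^{12}\Lambda^3\varepsilon^{-12})$ stored samples. Its expected number of kernel calls and single-record likelihood evaluations is at most $2\ell M(T+2)=\tilde{\mathcal O}(m^6k^{20}\Lambda^5\varepsilon^{-20})$.

(b) Let $\hat p$ be the law of the output given the records, the weights $c_t$, and the absence of failure. There is $\Delta\in[0,1]$, determined by the records and Step 1, such that
$$
(1-\Delta)\,\hat p\le p_{S-S'}\qquad\text{and}\qquad\mathbb E\Delta+\mathbb P(\text{failure})\le\varepsilon .
$$

(c) Its removal error is at most $\varepsilon$. For every $\delta\in[2\varepsilon,1]$, with probability at least $1-\delta$ over the records and Step 1, we have $\mathrm{KL}(\hat p\,\|\,p_{S-S'})\le2\varepsilon/\delta$.

**Proof sketch.** By reversibility, a successful trial has law proportional to $h\cdot p_{S-S'}$. Here $h(\theta)\le1$ is the discounted probability of reaching level $0$ from $(L,\theta)$. It suffices to show that $h$ is close to $1$ for most of the target. We do so by building a flow from the target to the checkpoint.

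By Eq. (1), a posterior sample is also typical for every smaller dataset. This gives one flow from the target down to $p_R$ and another from the checkpoint down to $p_R$. A PAC-Bayes argument shows that the second covers almost all endpoints of the first, so the two can be joined. The same flow shows that Step 1 finds adequate weights. The proof is in Appendix A.1.

**Corollary 1.** Consider a well-specified $C$-class Bayesian classifier of any architecture, with inputs independent of $\theta$, and a data-independent request. There is a depth $\ell=\mathcal O(m\varepsilon^{-1}\log(ek_0m/\varepsilon))$ with the following property. If $N\ge\ell+m$ and the chains $\Phi_I$ satisfy the bounds in (ii) for $|I|\ge N-\ell-m$, then removal error $\varepsilon$ is reached in $(1+b/\gamma)\,\mathrm{poly}(k_0,C,m,1/\varepsilon)$ expected steps of these chains.

*Proof.* Take $k=(ck_0m/\varepsilon)^3$ for a large absolute constant $c$, take $\ell$ from Eq. (2), and put $\eta=\varepsilon/(100\ell)$. Then $k\ge2k_0/\eta$, so Proposition 1 and Theorem 1 apply with $\Lambda=C/\eta$. ∎

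**Remark 1.** Repeating Step 2 with unused stored samples gives further independent draws from $\hat p$. The guarantee concerns the outputs. The stored samples still depend on the deleted records and should be discarded afterwards.

### 4.4 Rewinding Depth Analysis

We first show that the depth in Eq. (2) has the right order. A *$Q$-query algorithm* receives any number of checkpoint samples and may call the kernels freely. It also receives the records in $S'\cup H$ in full. It accesses the other records by evaluating their likelihoods at up to $Q$ adaptively chosen parameters. Its output is unrestricted.

**Theorem 2.** Let $k\ge24$, $m\ge1$, $\ell\ge0$ and $N\ge\ell+m$ be integers. There is a well-specified model, with kernels, that satisfies Assumptions 1 and 2 with this $k$, $\Lambda=k$ and $\eta=2^{-k}$, and has the following property. For a request of $m$ records outside $H$, every $Q$-query algorithm with rewinding depth $\ell$ satisfies

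$$
\mathrm{err}(\mathcal A)\ \ge\ \frac16\min\Big\{1,\ \frac{m\log(k/12)}{\ell+m}\Big\}-2(Q+1)\,2^{-N/(\ell+m)} .
$$

The proof is in Appendix A.3.

**Remark 2.** Let $\varepsilon\le1/40$, and let $N\to\infty$ with $Q=2^{o(N)}$ and the other parameters fixed. Then error $\varepsilon$ requires $\ell\ge m\log(k/12)/(24\varepsilon)$. The model meets the requirement on $\eta$ in Theorem 1 once $2^k\ge100\ell/\varepsilon$. In this range, the depth in Theorem 1 is optimal in $m$, $k$ and $\varepsilon$ simultaneously.

The model in Theorem 2 has zero likelihoods, but the need to rewind does not depend on them. Call an algorithm *local* if any point it outputs is obtained from a stored sample by finitely many kernel calls. It may inspect all the data when choosing the calls and the output. Importance resampling, sequential Monte Carlo, continued MCMC on the retained data, and Algorithm 1 are all local.

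**Theorem 3.** Let $1\le m\le N$. There is a well-specified binary classifier whose single-record likelihood ratios are at most $64N^2/m^2$, with kernels that mix perfectly within each of two fixed sets for every dataset. For a request of $m$ records, every local algorithm that uses $M_0$ samples of $p_S$ satisfies

$$
\mathrm{err}(\mathcal A)\ \ge\ \frac38-4M_0\,2^{-m/2}.
$$

The proof is in Appendix A.4.

**Remark 3.** Take $N=m^2$ with $m$ large. Without rewinding, a local algorithm needs $2^{m/2}/32$ samples to reach error $1/4$. By Proposition 1 and Theorem 1, rewinding by $\mathcal O(m\log m)$ records reduces this to $\mathrm{poly}(m)$.

## 5 Conclusion

For well-specified models and data-independent requests, MCMC unlearning needs neither convexity nor mixing between modes. Few effective modes and a limited effect per record give a polynomial algorithm, provided that the stored samples come from a slightly earlier posterior. The required depth is of order $m\log(k)/\varepsilon$ in the query model of Section 4.4.

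The analysis does not cover misspecified models, requests that depend on the records, or samplers that are not exactly reversible. We also do not prove that any particular neural network has few modes. These questions, and a practical polynomial, remain open.

## A Proofs

### A.1 Proof of Theorem 1

For $1\le t\le L$, define the sub-probability measure

$$
\nu_t(dy,dy')=\int(\pi_{t-1}\wedge\pi_t)(dx)\,P_{t-1}(x,dy)\,P_t(x,dy').
$$

**Definition 3 (flow).** A *flow* with defect $\alpha$ and energies $e_1,\dots,e_L$ is a measure $\mu$ of mass $1-\alpha$ on sequences $(y_0,\dots,y_L)\in\Theta^{L+1}$ with two properties. Its $y_L$-marginal is at most $\pi_L$, and for all $t$ and all bounded measurable $f\ge0$,

$$
\int f(y_{t-1},y_t)\,d\mu\le\sqrt{e_t\,\nu_t(f^2)}. \tag{3}
$$

Lemmas 1–3 construct a flow for typical data. Lemmas 4–6 show that the algorithm succeeds when a flow exists. Since $r\ge100$ and $\eta\le\xi/\ell$, we have

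$$
(2m+1)\eta\le\xi,\qquad(2\ell+1)\eta\le3\xi. \tag{4}
$$

#### Constructing the flow

Let $U=(u_1,\dots,u_j)$ be a list of distinct indices outside $R$. For $0\le i\le j$, put $R_i=R\cup\{u_1,\dots,u_i\}$ and $q_i=p_{R_i}$.

Let $\kappa_i(\theta,\cdot)\in[0,k]$ be the density of $P_{R_i}(\theta,\cdot)\wedge kq_i$ with respect to $q_i$. Since the spaces are standard Borel, we can choose it jointly measurable in the records, $\theta$ and $y$. We use the same version for all lists. For $i\ge1$, let

$$
G_i=\{\theta:\ p(z_{u_i}\mid\theta)\le\Lambda\,p(z_{u_i}\mid z_{R_{i-1}})\}.
$$

By Bayes' rule and $\Lambda\ge1$, we have $q_i\le\Lambda(q_{i-1}\wedge q_i)$ on $G_i$. Define

$$
\mu_U(dy_0,\dots,dy_j)=\int_{G_1\cap\dots\cap G_j}q_j(d\theta)\prod_{i=0}^j\kappa_i(\theta,y_i)\,q_i(dy_i).
$$

The $y_j$-marginal of $\mu_U$ is at most $q_jP_{R_j}=q_j$. Integrating out $y_1,\dots,y_j$ shows that the $y_0$-marginal has a density $\sigma_U$ with respect to $p_R$, where

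$$
\sigma_U(y)\le\bar\sigma_U(y):=\int\kappa_0(\theta,y)\,p_{R\cup U}(d\theta)\le k,\qquad p_R(\bar\sigma_U)\le1. \tag{5}
$$

**Lemma 1.** We have $\mathbb E|\mu_U|\ge1-(2j+1)\eta$. Moreover, for $1\le i\le j$ there is a function $e_i^U$ of the records with $\mathbb E e_i^U\le k^2\Lambda$ such that, almost surely, for all bounded $f\ge0$,

$$
\Big(\int f(y_{i-1},y_i)\,d\mu_U\Big)^2\le e_i^U\iiint f(y,y')^2\,(q_{i-1}\wedge q_i)(dx)\,P_{R_{i-1}}(x,dy)\,P_{R_i}(x,dy').
$$

*Proof.* By Eq. (1),

$$
\mathbb E|\mu_U|=\mathbb E\Big[\prod_{i=1}^j\mathbf 1_{G_i}(\theta^*)\prod_{i=0}^j\int\kappa_i(\theta^*,y)\,q_i(dy)\Big].
$$

The $2j+1$ factors lie in $[0,1]$. Each has mean at least $1-\eta$, by Assumption 2 or by Assumption 1 and Eq. (1). This proves the first claim.

For the second claim, define

$$
\psi(y,y')=\int_{G_i}\kappa_{i-1}(\theta,y)\kappa_i(\theta,y')\,q_j(d\theta),\qquad
J(y,y')=\int\kappa_{i-1}(\theta,y)\kappa_i(\theta,y')\,(q_{i-1}\wedge q_i)(d\theta).
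$$

The $(y_{i-1},y_i)$-marginal of $\mu_U$ has density at most $\psi$ with respect to $q_{i-1}\otimes q_i$, and $\psi\le k^2$. The objects $G_i,\kappa_{i-1},\kappa_i,q_{i-1},q_i,J$ are all determined by $z_{R_i}$. Hence Eq. (1) gives

$$
\mathbb E[\psi(y,y')\mid z_{R_i}]=\int_{G_i}\kappa_{i-1}(\theta,y)\kappa_i(\theta,y')\,q_i(d\theta)\le\Lambda J(y,y').
$$

In particular, almost surely $\psi=0$ almost everywhere on $\{J=0\}$. Put $e_i^U=\iint_{J>0}(\psi^2/J)\,dq_{i-1}\,dq_i$. Then

$$
\mathbb E e_i^U\le k^2\,\mathbb E\iint_{J>0}\frac\psi J\,dq_{i-1}\,dq_i\le k^2\Lambda .
$$

By Cauchy–Schwarz, $(\iint f\psi\,dq_{i-1}dq_i)^2\le e_i^U\iint f^2J\,dq_{i-1}dq_i$. The claim follows from $\kappa_i(\theta,y)q_i(dy)\le P_{R_i}(\theta,dy)$ and the same bound for $i-1$. ∎

The next lemma is where the rewinding depth is used. Order $A$ in reverse order of removal, and $B$ in order of addition.

**Lemma 2 (coverage).** $\displaystyle\mathbb E\int\sigma_B\,\mathbf 1\{\sigma_A<\xi\}\,dp_R\le6\xi$.

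*Proof.* Since $|B|\ge rm$, we can fix disjoint sublists $B_1,\dots,B_r$ of $B$, each of length $|A|$. Put

$$
\varphi_U(y)=\mathbf 1\{\sigma_U(y)<\xi\},\qquad\lambda(y)=\mathbb E[\varphi_A(y)\mid\theta^*,z_R].
$$

Given $(\theta^*,z_R)$, the records $z_A$ are independent of $z_B$. So the quantity to be bounded equals $\mathbb E\int\sigma_B\lambda\,dp_R$.

We first treat the blocks. Eq. (1) gives $\mathbb E[\bar\sigma_B(y)\mid z_{R\cup B_i}]=\bar\sigma_{B_i}(y)$. Using Eq. (5), Lemma 1 and Eq. (4),

$$
\begin{aligned}
\mathbb E\int\sigma_B\varphi_{B_i}\,dp_R
&\le\mathbb E\int\bar\sigma_{B_i}\varphi_{B_i}\,dp_R\\
&\le\mathbb E\int(\bar\sigma_{B_i}-\sigma_{B_i})\,dp_R+\mathbb E\int\sigma_{B_i}\varphi_{B_i}\,dp_R\\
&\le(2m+1)\eta+\xi\le2\xi .
\end{aligned} \tag{6}
$$

Next, let $X(y)=\frac r2\lambda(y)-\sum_{i=1}^r\varphi_{B_i}(y)$. Given $(\theta^*,z_R)$ and for fixed $y$, the $\varphi_{B_i}(y)$ are independent Bernoulli variables with mean $\lambda(y)$. Since $1-(1-e^{-1})\lambda\le e^{-\lambda/2}$, we get $\mathbb E\int e^X\,dp_R\le1$. The inequality $x\le\log k+e^x/k$ and Eq. (5) now give

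$$
\mathbb E\int\sigma_BX\,dp_R\le\log k+\mathbb E\int e^X\,dp_R\le\log(ek).
$$

Combining this with Eq. (6),

$$
\mathbb E\int\sigma_B\lambda\,dp_R\le\frac2r\big(\log(ek)+2r\xi\big)\le6\xi .\qquad∎
$$

**Lemma 3.** Almost surely there is a flow, determined by the records, whose defect and energies satisfy $\mathbb E\alpha\le9\xi$ and $\mathbb E\sum_te_t\le\xi\mathcal E$.

*Proof.* Disintegrate $\mu_A$ over its coordinate $y=y_0$ as $\sigma_A(y)\,p_R(dy)\,\Gamma(y,d\mathbf a)$. Here $\Gamma$ is a probability kernel and $\mathbf a$ denotes the other coordinates. Write $\mathbf b$ for the other coordinates of $\mu_B$, and define

$$
\mu(d\mathbf a,dy,d\mathbf b)=\mathbf 1\{\sigma_A(y)\ge\xi\}\,\mu_B(dy,d\mathbf b)\,\Gamma(y,d\mathbf a).
$$

Place $\mathbf a$ on levels $|A|-1,\dots,0$, place $y$ on level $|A|$, and place $\mathbf b$ on levels $|A|+1,\dots,L$.

The mass of $\mu$ is $|\mu_B|-\int\sigma_B\mathbf 1\{\sigma_A<\xi\}\,dp_R$. Lemmas 1 and 2 and Eq. (4) give $\mathbb E\alpha\le3\xi+6\xi$.

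The $(y,\mathbf b)$-marginal of $\mu$ is at most $\mu_B$, so the $y_L$-marginal is at most $\pi_L$. The $(y,\mathbf a)$-marginal is at most $(k/\xi)\mu_A$, because $\sigma_B\le k\le(k/\xi)\sigma_A$ on $\{\sigma_A\ge\xi\}$. By Lemma 1, Eq. (3) holds with energies $e_i^B$ on the additions and $(k/\xi)^2e_i^A$ on the removals. Finally, $r+1\le k/\xi+2\le k^2/\xi^2$, so

$$
\mathbb E\sum_te_t\le k^2\Lambda\Big(\ell+\frac{mk^2}{\xi^2}\Big)\le\frac{2mk^4\Lambda}{\xi^2}=\xi\mathcal E .\qquad∎
$$

#### Analyzing the trials

Fix the records. Let $Z_t=p_R(w_t)$, which is almost surely positive and finite, and let $a_t=c_tZ_t/Z_0$. Then $a_0=1$, and $\mathcal K_n$ is reversible with respect to

$$
\Pi=\sum_{t=0}^na_t\,\delta_t\otimes\pi_t .
$$

Let $\tau\ge0$ be the first time that $\mathcal K_n$ is at level $0$. Put $h_n(\theta)=\mathbb E_{(n,\theta)}s^\tau\in[0,1]$, so that $h_0=1$.

**Lemma 4.** An $n$-trial succeeds and returns a point in $d\theta$ with probability $T^{-1}a_nh_n(\theta)\,\pi_n(d\theta)$.

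*Proof.* For $n=0$ this is the definition. For $n\ge1$, the trial starts from the restriction of $\Pi$ to level $0$. Consider paths of length $j$ that start there, avoid level $0$ afterwards, and end in $\{n\}\times d\theta$. By reversibility, their total probability is $a_n\pi_n(d\theta)\,\mathbb P_{(n,\theta)}(\tau=j)$. Multiply by $(1-s)s^{j-1}=s^j/T$ and sum over $j\ge1$. ∎

Call the records *good* if the flow of Lemma 3 has $\alpha\le1/4$ and $\sum_te_t\le\mathcal E$. Call the weights *good up to $n$* if $1\le a_t\le64e_t$ for $1\le t\le n$.

**Lemma 5.** If the records are good and the weights are good up to $n$, then $\int h_n(y_n)\,d\mu\ge1-\alpha-\xi$.

*Proof.* The case $n=0$ is immediate. For $n\ge1$, let $u(t,\theta)=u_t(\theta)=\mathbb E_{(t,\theta)}s^\tau$, so that $u_0=1$ and $u_n=h_n$. Off level $0$ we have $u=s\mathcal K_nu$, that is, $u-\mathcal K_nu=-u/T$. The Dirichlet form of $u$ therefore satisfies

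$$
\mathcal D=\int(u-1)(u-\mathcal K_nu)\,d\Pi=\frac1T\int u(1-u)\,d\Pi\le\frac1{4T}\sum_{t=1}^na_t\le\frac{16\mathcal E}T .
$$

Define

$$
V_t=\iint(u_t(x)-u_t(y))^2\,\pi_t(dx)P_t(x,dy),\qquad W_t=\int(u_t-u_{t-1})^2\,d(\pi_{t-1}\wedge\pi_t).
$$

We also have $\mathcal D=\frac12\iint(u(v)-u(v'))^2\,\Pi(dv)\,\mathcal K_n(v,dv')$. Since all $a_t\ge1$, it follows that

$$
\mathcal D\ge\frac16\sum_{t=0}^nV_t+\frac13\sum_{t=1}^nW_t .
$$

Let $f_t(y,y')=|u_{t-1}(y)-u_t(y')|$. Inserting $u_{t-1}(x)$ and $u_t(x)$, with $x$ as in the definition of $\nu_t$, gives $\nu_t(f_t^2)\le3(V_{t-1}+W_t+V_t)$. Hence $\sum_{t=1}^n\nu_t(f_t^2)\le36\mathcal D$. By telescoping, Eq. (3) and Cauchy–Schwarz,

$$
\int(1-h_n(y_n))\,d\mu\le\sum_{t=1}^n\sqrt{e_t\,\nu_t(f_t^2)}\le\sqrt{36\,\mathcal E\,\mathcal D}\le\frac{24\mathcal E}{\sqrt T}=\xi .\qquad∎
$$

**Lemma 6.** Suppose the records are good and the weights are good up to $n<L$. With conditional probability at least $1-\xi/(2\ell)$, the weight $c_{n+1}$ exists and the weights are good up to $n+1$.

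*Proof.* Lemma 5 gives $\int h_n(y_n)\,d\mu\ge1/2$. Apply Eq. (3) at $t=n+1$ to $f(y,y')=h_n(y)$, and use $h_n^2\le h_n$. This yields

$$
\frac14\le e_{n+1}\int P_nh_n\,d(\pi_n\wedge\pi_{n+1}).
$$

For $n\ge1$, conditioning on the first step gives $h_n\ge(s/3)P_nh_n\ge\frac14P_nh_n$. The resulting bound is trivial for $n=0$. Therefore

$$
\int h_n\,d(\pi_n\wedge\pi_{n+1})\ge\frac1{16e_{n+1}}. \tag{7}
$$

Write $a=cZ_{n+1}/Z_0$. For fixed $c$, the quantity $\hat F_n(c)$ is an average of $M$ independent variables in $[0,TD]$. By Lemma 4, its mean is

$$
F(a)=\int h_n\,d\big(Da_n\pi_n\wedge a\pi_{n+1}\big).
$$

Clearly $F(1)\le1$. Since $64e_{n+1}\le D\le Da_n$, Eq. (7) gives $F(64e_{n+1})\ge4$.

By the multiplicative Chernoff bounds, $\hat F_n<2$ at $a=1$ and $\hat F_n>2$ at $a=64e_{n+1}$, except with probability at most

$$
e^{-M/(3TD)}+e^{-M/(2TD)}\le\frac{\xi}{2\ell}.
$$

The function $\hat F_n$ is continuous and nondecreasing. So outside this exceptional event, $\hat F_n(c)=2$ has a smallest solution, and it satisfies $1\le a_{n+1}\le64e_{n+1}$. ∎

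*Proof of Theorem 1.* (a) There are at most $(L+1)M\le2\ell M$ trials. Each uses one stored sample, at most $T+1$ steps in expectation, and at most one further likelihood evaluation. The stated orders follow from the choice of parameters.

(b) If Step 1 succeeds, put $\Delta=1-\pi_L(h_L)$. Otherwise put $\Delta=1$. When $\Delta=1$ the first inequality is vacuous. When $\Delta<1$, Lemma 4 gives

$$
(1-\Delta)\,\hat p=h_L\pi_L\le\pi_L=p_{S-S'}.
$$

By Lemma 3 and Markov's inequality, the records are good except with probability $36\xi+\xi$. By Lemma 6, the weights are then good up to $L$ except with probability $\xi$. When both are good, Lemma 5 and the bound on the $y_L$-marginal give

$$
\pi_L(h_L)\ge\int h_L(y_L)\,d\mu\ge1-\alpha-\xi\ge\frac12 .
$$

In that case each $L$-trial succeeds with probability at least $1/(2T)$, so Step 2 fails with probability at most $e^{-M/(2T)}\le\xi$. Thus $\mathbb E\Delta\le38\xi+\mathbb E\alpha+\xi\le48\xi$ and $\mathbb P(\text{failure})\le39\xi$. Their sum is less than $\varepsilon$.

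(c) The inequality in (b) implies $\mathrm{TV}(\hat p,p_{S-S'})\le\Delta$ and $\mathrm{KL}(\hat p\,\|\,p_{S-S'})\le-\log(1-\Delta)$. By convexity of total variation, the removal error is at most $\mathbb E\Delta+\mathbb P(\text{failure})\le\varepsilon$. By Markov's inequality, $\Delta\le\varepsilon/\delta\le1/2$ with probability at least $1-\delta$. On that event, $-\log(1-\Delta)\le2\varepsilon/\delta$. ∎

### A.2 Proof of Proposition 1

(i) The sets with $p_I(\Omega_j)<1/k$ have total mass at most $k_0/k=\eta/2$. Every other set satisfies $p_I(\cdot\mid\Omega_j)\le kp_I$. For $\theta$ in such a set,

$$
|(P_I(\theta,\cdot)-kp_I)_+|\le\mathrm{TV}\big(P_I(\theta,\cdot),p_I(\cdot\mid\Omega_j)\big).
$$

Elsewhere, bound the left side by $1$. Integrating proves Assumption 1.

(ii) The operator $\Phi_I$ is self-adjoint and Hilbert–Schmidt, and its eigenvalues satisfy $\sum_i\lambda_i^2\le e^b$. The density $g_t$ of $\Phi_I^t$ therefore satisfies

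$$
\iint g_t^2\,dp_I\,dp_I=\sum_i\lambda_i^{2t}\le k_0+(1-\gamma)^{2t-2}e^b\le k_0+1 .
$$

Since $(x-k)_+\le x^2/(4k)$, the quantity in Assumption 1 is at most $(k_0+1)/(4k)\le\eta$.

For a classifier, write $z_i=(x,y)$. Then $p(z_i\mid\theta^*)/p(z_i\mid z_I)\le1/p(y\mid x,z_I)$. Given $(x,z_I)$, the label has law $p(\cdot\mid x,z_I)$, so the right side has mean at most $C$. Markov's inequality gives Assumption 2. The last claim follows by integrating $\theta'$ against $p_I$. ∎

### A.3 Proof of Theorem 2

**The model.** Let $n_0=N-\ell-m$, and define $\rho\in(0,1)$ by $\rho^{\ell+m}=12/k$. Take the uniform prior on $\Theta=\{1,\dots,K\}$, where

$$
K-1=\big\lfloor(k/6)\rho^{-n_0}\big\rfloor\ge(k/12)\rho^{-n_0}.
$$

A record is a random subset of $\Theta$. It contains $\theta^*$, and it contains each other element independently with probability $\rho$. With respect to the product Bernoulli$(\rho)$ measure, the likelihood is $p(z\mid\theta)=\rho^{-1}\mathbf 1\{\theta\in z\}$. The posterior $p_I$ is uniform on $\Theta_I=\bigcap_{i\in I}z_i$. Every kernel is the identity.

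**The assumptions.** For $|I|\ge n_0$, the variable $|\Theta_I|-1$ is binomial with mean at most $k/6$. Hence $\mathbb P(|\Theta_I|>k)\le(e/6)^k\le2^{-k}$. If $|\Theta_I|\le k$, then $\delta_\theta\le kp_I$ for every $\theta\in\Theta_I$, and

$$
\frac{p(z_i\mid\theta^*)}{p(z_i\mid z_I)}=\frac{|\Theta_I|}{|\Theta_{I\cup\{i\}}|}\le k .
$$

This proves both assumptions.

**The missing mass.** Here $A=S'$, $B=H$ and $|R|=n_0$. Let $\Omega=\Theta_{R\cup B}-\Theta_A$. The variable $Y=|\Theta_{R\cup B}|-1$ is binomial with mean at least $(k/12)\rho^\ell\ge1$, so $\mathbb P(Y\ge1)\ge1-e^{-1}$. Given $\theta^*$ and $z_{R\cup B}$, each of these $Y$ points lies outside $\Theta_A$ with probability $1-\rho^m$. Using $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$,

$$
\mathbb E\,p_{S-S'}(\Omega)=(1-\rho^m)\,\mathbb E\frac Y{1+Y}\ge\frac{(1-e^{-1})^2}2\min\Big\{1,\frac{m\log(k/12)}{\ell+m}\Big\}.
$$

The constant exceeds $1/6$.

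**The algorithm rarely finds $\Omega$.** Reveal $\theta^*$, $z_A$, $z_B$, and the indicators $\mathbf 1\{\theta\in z_i\}$ for all $\theta\in\Theta_A$ and $i\in R$. This determines the checkpoint posterior, so the stored samples add no information. Kernel calls add none either.

Given the revealed information, the vectors $(\mathbf 1\{\theta\in z_i\})_{i\in R}$ for $\theta\notin\Theta_A$ are independent. Each is all ones with probability $\rho^{n_0}$, and a point of $\Omega$ must have such a vector. Counting the output as one more query,

$$
\mathbb P(\text{output}\in\Omega)\le(Q+1)\rho^{n_0}\le(Q+1)2^{-n_0/(\ell+m)}=2(Q+1)2^{-N/(\ell+m)}.
$$

Since $\Omega$ is determined by the records, $\mathrm{err}(\mathcal A)\ge\mathbb E\,p_{S-S'}(\Omega)-\mathbb P(\text{output}\in\Omega)$. ∎

### A.4 Proof of Theorem 3

Let $d=N-m+2$ and $\beta=(m/(8N))^2$. Take the uniform prior on $\mathbb F_2^d$. A record is $(x,y)$, where $x$ is uniform on $\mathbb F_2^d$ and $y$ is $\langle x,\theta^*\rangle$ flipped with probability $\beta$. Likelihood ratios are at most $1/\beta=64N^2/m^2$. The kernel $P_I(\theta,\cdot)$ is $p_I$ conditioned on the first coordinate being $\theta_1$. It is reversible, mixes perfectly within each of two sets, and preserves $\theta_1$.

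Let $\mathcal L(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ on $S$. Then

$$
p_S(\theta\ne\theta^*)\le\min\Big\{1,\sum_{\theta\ne\theta^*}\mathcal L(\theta)\Big\}\le\sum_{\theta\ne\theta^*}\sqrt{\mathcal L(\theta)}.
$$

For $\theta\ne\theta^*$, each record has $\langle x,\theta-\theta^*\rangle=1$ with probability $1/2$. Therefore

$$
\mathbb E\,p_S(\theta\ne\theta^*)\le2^d\Big(\frac12+\sqrt{\beta(1-\beta)}\Big)^N\le2^{2-m}e^{m/4}\le4\cdot2^{-m/2}.
$$

So a local algorithm outputs a point with $\theta_1\ne\theta_1^*$ with probability at most $4M_02^{-m/2}$.

The retained data contain $d-2$ inputs. By a union bound over their nonempty sums, their span contains $(1,0,\dots,0)$ with probability at most $1/4$. Otherwise, some $v$ with $v_1=1$ is orthogonal to all of them. Translation by $v$ then preserves $p_{S-S'}$, so $\theta_1$ is uniform under $p_{S-S'}$. Hence $\mathbb E\,p_{S-S'}(\theta_1\ne\theta_1^*)\ge3/8$.

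Given the records, the output is independent of $\theta^*$. Testing the two laws on the set $\{\theta_1\ne\theta_1^*\}$ and taking expectations gives $\mathrm{err}(\mathcal A)\ge3/8-4M_02^{-m/2}$. ∎
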